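# Sensitivity of the Price of Anarchy to Uneven Demand Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a multi-commodity network whose latency functions are polynomials of degree at most $p$ with nonnegative coefficients. If all demands are multiplied by *the same* factor $1+\epsilon$, the price of anarchy is known to change by a factor between $(1+\epsilon)^{-p}$ and $(1+\epsilon)^p$. We let each demand grow by *its own* factor between $1$ and $1+\epsilon$. The upper bound remains valid for every $p$, while the lower bound remains valid if and only if $p\le 7$. For every $p$, we determine the best exponent in the lower bound as the value of an explicit problem in three variables. It is asymptotic to $9p/8$.

## 1 Introduction and Notation

The price of anarchy (PoA) of a traffic network is the total cost of a Wardrop equilibrium divided by the total cost of an optimal flow. This paper concerns how far the PoA can move when demands grow. We write $\rho$ and $\rho'$ for its values before and after the growth. Throughout, latency functions are polynomials of degree at most $p\geq1$ with nonnegative coefficients.

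Englert et al. (2010) proved that $\rho'/\rho\le(1+\epsilon)^p$ when the demand of a single-commodity network grows by a factor $1+\epsilon$. Takalloo and Kwon (2020) extended this to multi-commodity networks and added the lower bound $(1+\epsilon)^{-p}$. Their theorem requires all commodities to grow by exactly the same factor.

For general changes, Wu and Möhring (2021) proved that the PoA is pointwise Hölder continuous, and pointwise Lipschitz under further assumptions, with constants that depend on the instance. Its differentiability has been studied along demand curves (Cominetti et al., 2019, 2023) and on the whole demand space (Wang et al., 2026). These works do not give a rate of change that is independent of the network.

We ask whether the theorem of Takalloo and Kwon needs a common growth factor. Their proof does. It uses the fact that the equilibrium cost and the optimal cost both grow by a factor of at least $1+\epsilon$. Under uneven growth, the optimal cost may hardly move, and the equilibrium cost may even fall (Fisk, 1979).

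The answer depends on the degree. If each demand grows by a factor in $[1,1+\epsilon]$, we prove that
$$(1+\epsilon)^{-\gamma_p}\le \frac{\rho'}{\rho}\le(1+\epsilon)^p$$
for an explicit exponent $\gamma_p$ (Theorem 5), and that no smaller exponent can replace $\gamma_p$ (Theorem 7). We have $\gamma_p=p$ for $p\le7$, which includes the quartic latencies common in transportation research. For $p\ge8$ we have $\gamma_p>p$, and $\gamma_p/p\to9/8$ (Theorem 6). The method is to bound the growth rates of both costs in terms of one quantity, the share of the equilibrium cost that is paid by the growing traffic.

## 2 Preliminaries

Let $G=(V,E)$ be a finite directed graph, with parallel edges allowed. Edge $e$ has latency $\ell_e(x)=\sum_{m=0}^p b_{em}x^m$, where $b_{em}\ge0$. Its derivative is denoted by $\dot\ell_e$, and its marginal latency is $\hat\ell_e(x)=\ell_e(x)+x\dot\ell_e(x)$. For $x\ge 0$,
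$$x\dot\ell_e(x)\le p\,\ell_e(x),\qquad \hat\ell_e(x)\le(p+1)\ell_e(x). \tag{1}$$

Commodity $i\in[k]$ has a demand $d_i\ge 0$ and a nonempty set $\mathcal P_i$ of simple paths. A flow $f$ is feasible for $d=(d_i)$ if it distributes $d_i$ over $\mathcal P_i$ for each $i$. We write $f_{ie}$ for the flow of commodity $i$ on edge $e$, and $f_e=\sum_i f_{ie}$. The total cost $C(f)=\sum_e\ell_e(f_e)f_e$ is convex in $f$. Its minimum over feasible flows is $C_{\rm opt}(d)$. Let $\mu_i(f)$ be the least latency of a path in $\mathcal P_i$ under $f$.

**Definition 1.** A feasible flow $f$ is a *Wardrop equilibrium* if, for every $i$, each path of $\mathcal P_i$ with positive flow has latency $\mu_i(f)$.

We use the following classical facts (Beckmann et al., 1956; Smith, 1979). Equilibria exist and all have the same cost $C_{\rm eq}(d)=\sum_i d_i\mu_i(f)$. A feasible flow is optimal exactly when it is an equilibrium for the marginal latencies. Consequently, an equilibrium $f$ and an optimal flow $f^*$ for the same demands satisfy
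$$\sum_{e}\ell_e(f_e)(f^*_e-f_e)\ge0,\qquad \sum_e\hat\ell_e(f_e^*)(f_e^*-f_e)\le0. \tag{2}$$

The PoA is $\rho(d)=C_{\rm eq}(d)/C_{\rm opt}(d)$. Whenever we speak of it, we assume that all demands are positive and that $C_{\rm opt}(d)>0$. If the latter holds for one positive demand vector, it holds for all. Put
$$z_p=(p+1)^{-1/p},\qquad \rho_p=\frac{p+1}{p+1-pz_p}.$$

**Theorem 1** (Roughgarden, 2003). *Every instance satisfies $1\le\rho(d)\le\rho_p$.*

Bernoulli's inequality gives $z_p\le2^{-1/p}\le1-\frac1{2p}$, and therefore
$$\rho_p\le\tfrac23(p+1)\le1+\tfrac34p. \tag{3}$$

The result that we extend is the following.

**Theorem 2** (Takalloo and Kwon, 2020). *If $d'=(1+\epsilon)d$ with $\epsilon\ge0$, then $(1+\epsilon)^{-p}\le\rho(d')/\rho(d)\le(1+\epsilon)^p$.*

We also need the standard formula for the gradient of the optimal cost. We include a proof because we will apply it where one demand is zero.

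**Lemma 1.** *Let $f^*$ be optimal for $d\ge0$, and let $\hat\mu_i$ be the least marginal latency of a path in $\mathcal P_i$ under $f^*$. If $d+\Delta\ge0$, then*
$$C_{\rm opt}(d+\Delta)\ge C_{\rm opt}(d)+\sum_i\hat\mu_i\Delta_i,$$
*and the two sides differ by $O(|\Delta|^2)$ as $\Delta\to0$.*

*Proof.* By convexity, every flow $g$ feasible for $d+\Delta$ satisfies
$$C(g)-C(f^*)\ge\sum_e\hat\ell_e(f_e^*)(g_e-f_e^*)\ge\sum_i\hat\mu_i(d_i+\Delta_i)-\sum_i\hat\mu_id_i .$$
For the reverse estimate, choose for each $i$ a path of marginal latency $\hat\mu_i$, taking one with positive flow if $d_i>0$. Add $\Delta_i$ to its flow. For small $\Delta$ the result is feasible for $d+\Delta$. By Taylor's formula, its cost is $C(f^*)+\sum_i\hat\mu_i\Delta_i+O(|\Delta|^2)$. ∎

Our bounds involve two functions of $z\ge0$:
$$\phi(z)=z^{p+1}-z+1,\qquad \psi(z)=(z-1)\dot\phi(z)=(z-1)\big((p+1)z^p-1\big).$$
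The function $\phi$ is convex and has its minimum at $z_p$. The function $\psi$ is negative on $(z_p,1)$, zero at the two endpoints, and positive elsewhere. Moreover,
$$\phi(z)\ge\phi(z_p)=\frac1{\rho_p},\qquad \phi(z)\ge z^p,\qquad \phi(z)\le1+\psi(z). \tag{4}$$
The second inequality holds because $\phi(z)-z^p=(z-1)(z^p-1)$. The third is the tangent inequality $\phi(1)\ge\phi(z)+(1-z)\dot\phi(z)$.

**Definition 2.** A triple $(s,u,v)$ with $s\in[0,1]$ and $u,v\ge0$ is *admissible* if $s\psi(v)+(1-s)\psi(u)\le0$. Let
$$M(s,u,v)=\frac{(p+1)\,s\,v^p}{s\phi(v)+(1-s)\phi(u)},\qquad \Gamma(s,u,v)=M(s,u,v)-s+\frac p2\big(\sqrt s-s\big).$$
The exponent $\gamma_p$ is the supremum of $\Gamma$ over all admissible triples.

## 3 Changes of the Price of Anarchy under Uneven Growth

Fix positive demands $d$ and growth rates $\theta_i\in[0,1]$, and let $d_i(\tau)=\exp(\theta_i\tau)\,d_i$. Let $f$ be an equilibrium and $f^*$ an optimal flow for $d$. The growing part of $f$, and its share of the cost, are
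$$f^\theta_e=\sum_i\theta_if_{ie},\qquad s=\frac{\sum_e\ell_e(f_e)f_e^\theta}{C(f)}=\frac{\sum_i\theta_id_i\mu_i(f)}{C(f)}\in[0,1].$$

We begin with the optimal cost. By Lemma 1, the function $\ln C_{\rm opt}(d(\tau))$ is differentiable at $\tau=0$, with derivative
$$r=\frac{\sum_i\theta_id_i\hat\mu_i}{C_{\rm opt}(d)}.$$
Although $r$ is defined by the optimal flow, it is controlled by the equilibrium share $s$.

**Theorem 3.** *There are $u,v\geq 0$ such that $(s,u,v)$ is admissible and*
$$1-(1-s)\rho_p\le r\le M(s,u,v).$$

*Proof.* Scaling commodity $i$ of $f$ by $1-\theta_i$ gives a flow with edge loads $f_e-f_e^\theta$. Its cost is at most $\sum_e\ell_e(f_e)(f_e-f_e^\theta)=(1-s)C(f)$. Lemma 1 with $\Delta_i=-\theta_id_i$ therefore gives $(1-r)C_{\rm opt}(d)\le(1-s)C(f)$. The lower bound now follows from Theorem 1.

For the upper bound we use three inequalities:
$$\begin{aligned}
r\,C_{\rm opt}(d)&\le\sum_e\hat\ell_e(f_e^*)f_e^\theta\le(p+1)\sum_e\ell_e(f_e^*)f_e^\theta,\\
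C_{\rm opt}(d)&\ge\sum_e\big[\ell_e(f_e^*)f_e^*-\ell_e(f_e)(f_e^*-f_e)\big],\\
0&\ge\sum_e\big(\hat\ell_e(f_e^*)-\ell_e(f_e)\big)(f_e^*-f_e).
\end{aligned}$$
The first follows from the definition of $\hat\mu_i$ and from (1). The other two follow from (2). The second is the usual starting point for bounding the PoA (Roughgarden, 2003; Correa et al., 2008). An edge with $f_e=0$ contributes zero to the first line and a nonnegative amount to the other two, so we may omit all such edges.

For the remaining edges and $0\le m\le p$, set
$$\pi_{em}=\frac{b_{em}f_e^{m+1}}{C(f)},\qquad \sigma_e=\frac{f_e^\theta}{f_e},\qquad y_e=\frac{f_e^*}{f_e},\qquad w_{em}=y_e^m,$$
with $w_{e0}=1$. Sums below run over the pairs $(e,m)$, and we drop the subscripts. We have $\sum\pi=1$ and $\sum\pi\sigma=s$. The three inequalities become
$$\frac r{\rho(d)}\le(p+1)\sum\pi\sigma w,\qquad \frac1{\rho(d)}\ge\sum\pi\big[1+y(w-1)\big],\qquad 0\ge\sum\pi\big((m+1)w-1\big)(y-1). \tag{5}$$

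We next replace every degree $m$ by $p$, keeping $w$ fixed. We claim that
$$1+y(w-1)\ge\phi(w^{1/p}),\qquad \big((m+1)w-1\big)(y-1)\ge\psi(w^{1/p}). \tag{6}$$
For $m=0$ we have $w=1$, and both are equalities. For $m\ge1$ we have $y=w^{1/m}$, and the left sides are
$$1+(w-1)w^{1/m}\qquad\text{and}\qquad w\cdot m(w^{1/m}-1)+(w-1)(w^{1/m}-1).$$
For fixed $w>0$, both $(w-1)w^{1/m}$ and $m(w^{1/m}-1)$ are nonincreasing in $m$, the latter by convexity of $x\mapsto w^x$. For $w=0$, both left sides equal $1$. Since (6) holds with equality at $m=p$, the claim follows.

The functions
$$\phi(w^{1/p})=w^{1+1/p}-w^{1/p}+1,\qquad \psi(w^{1/p})=(p+1)(w^{1+1/p}-w)-w^{1/p}+1$$
are convex in $w\geq0$. Define $u,v\geq 0$ by
$$s\,v^p=\sum\pi\sigma w,\qquad (1-s)\,u^p=\sum\pi(1-\sigma)w,$$
taking $v=1$ if $s=0$ and $u=1$ if $s=1$. Insert (6) into (5), and apply Jensen's inequality separately with the weights $\pi\sigma$ and $\pi(1-\sigma)$. This gives
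$$\frac r{\rho(d)}\le(p+1)sv^p,\qquad \frac1{\rho(d)}\ge s\phi(v)+(1-s)\phi(u),\qquad 0\ge s\psi(v)+(1-s)\psi(u).$$
Thus the triple is admissible, and $r\le M(s,u,v)$. ∎

We turn to the equilibrium cost, which need not be differentiable. We compare two equilibria commodity by commodity, in the manner of Dafermos and Nagurney (1984). We then use the standard reformulation of a firm nonexpansiveness inequality as membership in a ball.

**Theorem 4.** *The function $C_{\rm eq}(d(\tau))$ is continuous at $\tau=0$. As $\tau\downarrow0$,*
$$s-\frac p2(\sqrt s-s)-o(1)\;\le\;\frac1\tau\ln\frac{C_{\rm eq}(d(\tau))}{C_{\rm eq}(d)}\;\le\; s+\frac p2(\sqrt s+s)+o(1).$$

*Proof.* Let $|\tau|\le1$, and let $f'$ be an equilibrium for $d'=d(\tau)$. Put $\epsilon_i=\exp(\theta_i\tau)-1$ and
$$h_e=f'_e-f_e,\qquad g_e=\sum_i\epsilon_if_{ie}=\tau f_e^\theta+O(\tau^2).$$
By the mean value theorem, $\ell_e(f'_e)-\ell_e(f_e)=\kappa_eh_e$, where $\kappa_e$ is the value of $\dot\ell_e$ at a point between $f_e$ and $f'_e$. The numbers $\kappa_e$ are nonnegative and bounded uniformly in $\tau$. Let $\langle x,y\rangle=\sum_e\kappa_ex_ey_e$, and let $\|\cdot\|$ be the associated seminorm.

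Each of the two equilibria uses only paths that are shortest for its own latencies. Hence, for every $i$,
$$\sum_e\kappa_eh_ef'_{ie}\le d'_i\big(\mu_i(f')-\mu_i(f)\big)\le(1+\epsilon_i)\sum_e\kappa_eh_ef_{ie}.$$
Summing over $i$ gives
$$\langle h,f\rangle+\|h\|^2\le C(f')-C(f)-\sum_i\epsilon_id_i\mu_i(f)\le\langle h,f\rangle+\langle h,g\rangle .$$
In particular, $\|h\|^2\le\langle h,g\rangle$. This implies both $\|h\|\le\|g\|$ and $\|h-\frac12g\|\le\frac12\|g\|$. By the Cauchy–Schwarz inequality,
$$\Big|C(f')-C(f)-\sum_i\epsilon_id_i\mu_i(f)-\tfrac12\langle f,g\rangle\Big|\le\tfrac12\|f\|\,\|g\|+\|g\|^2. \tag{7}$$
Therefore $C(f')-C(f)=O(|\tau|)$, which proves continuity.

We also have $|\ell_e(f'_e)-\ell_e(f_e)|\le\sqrt{\kappa_e}\,\|h\|=O(|\tau|)$. If $\ell_e$ is not constant, it is strictly increasing, so $f'_e\to f_e$ and $\kappa_e\to\dot\ell_e(f_e)$ as $\tau\to0$. If $\ell_e$ is constant, then $\kappa_e=\dot\ell_e(f_e)=0$. Define
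$$a=\frac{\sum_e\dot\ell_e(f_e)f_ef_e^\theta}{C(f)},\qquad b=\frac{\sum_e\dot\ell_e(f_e)f_e(f_e-f_e^\theta)}{C(f)}.$$
Divide (7) by $\tau C(f)$, let $\tau\downarrow0$, and use $(f_e^\theta)^2\le f_ef_e^\theta$. We obtain
$$\left|\frac1\tau\ln\frac{C(f')}{C(f)}-s-\frac a2\right|\le\frac12\sqrt{a(a+b)}+o(1).$$
By (1), $0\le a\le ps$ and $0\le b\le p(1-s)$. Both functions $\sqrt{a(a+b)}\pm a$ are nondecreasing in $b$. They are also nondecreasing in $a$, because $2a+b\ge2\sqrt{a(a+b)}$. Hence they are at most $p(\sqrt s\pm s)$, respectively. ∎

Combining the two estimates bounds the change of the PoA.

**Theorem 5.** *Let the latency functions be polynomials of degree at most $p$ with nonnegative coefficients. If $d_i\le d'_i\le(1+\epsilon)d_i$ for all $i$, then*
$$(1+\epsilon)^{-\gamma_p}\le\frac{\rho(d')}{\rho(d)}\le(1+\epsilon)^p.$$

*Proof.* Choose $\theta_i\in[0,1]$ with $d'_i=(1+\epsilon)^{\theta_i}d_i$, and let $F(\tau)=\ln\rho(d(\tau))$ for $0\le\tau\le\ln(1+\epsilon)$. Theorems 3 and 4 apply with any $d(\tau)$ as the starting point, so $F$ is continuous. At every point, its lower right Dini derivative is at least
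$$s-\frac p2(\sqrt s-s)-M(s,u,v)=-\Gamma(s,u,v)\ge-\gamma_p$$
for some admissible triple. Its upper right Dini derivative is at most
$$s+\frac p2(\sqrt s+s)-1+(1-s)\rho_p\le p-(1-s)\Big(1+\frac34p-\rho_p\Big)\le p,$$
by $\sqrt s\le(1+s)/2$ and (3).

If the right Dini derivatives of a continuous function lie in $[-\gamma_p,p]$ everywhere, then so do all its difference quotients. Apply this to the endpoints $0$ and $\ln(1+\epsilon)$. ∎

To compare $\gamma_p$ with $p$, we use the admissible triples $(s,z_p,1)$, for which
$$\Gamma_0(s):=\Gamma(s,z_p,1)=\frac{(p+1)s}{s+(1-s)/\rho_p}-s+\frac p2(\sqrt s-s). \tag{8}$$

**Theorem 6.** *We have $\gamma_p=p$ for $1\le p\le7$. For $p\ge8$, there is an $s\in(0,1)$ with $\gamma_p\ge\Gamma_0(s)>p$. For all $p$ we have $\gamma_p\le\frac98p+1$, and $\gamma_p/p\to\frac98$ as $p\to\infty$.*

*Proof.* Take an admissible triple and put $\Phi=s\phi(v)+(1-s)\phi(u)$. Admissibility and the third inequality in (4) give $\Phi\le1$. The other two inequalities in (4) then give
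$$\frac{M(s,u,v)}{p+1}\le\frac{s\phi(v)}{\Phi}=1-\frac{(1-s)\phi(u)}\Phi\le1-\frac{1-s}{\rho_p}. \tag{9}$$
Since $\sqrt s-s\le(1-s)/2$ and $(p+1)/\rho_p=p+1-pz_p$, it follows that
$$\Gamma(s,u,v)\le p-(1-s)\,p\,\big(\tfrac34-z_p\big).$$
On the other hand, (8) gives $\Gamma_0(1)=p$ and $\dot\Gamma_0(1)=p(\frac34-z_p)$. So $\gamma_p=p$ if $z_p\le\frac34$. If $z_p>\frac34$, then $\Gamma_0(s)>p$ for $s$ slightly below $1$.

The condition $z_p\le\frac34$ is equivalent to $(4/3)^p\le p+1$. The convex function $(4/3)^p-p-1$ is zero at $p=0$. It is negative at $p=7$, since $4^7=16384<17496=8\cdot3^7$. It is positive at $p=8$, since $4^8=65536>59049=9\cdot3^8$. Hence the condition holds exactly for $p\le7$.

Finally, (9) and $\sqrt s-s\le\frac14$ give
$$\frac{p+1}{1+3/\rho_p}-\frac14+\frac p8=\Gamma_0\big(\tfrac14\big)\le\gamma_p\le p+1+\frac p8 .$$
As $p\to\infty$, we have $z_p\to1$ and hence $\rho_p\to\infty$. The limit follows. ∎

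Theorem 5 also covers changes in both directions. Suppose that $\alpha d_i\le d'_i\le\beta d_i$ for all $i$, where $0<\alpha\le1\le\beta$. Comparing each of $d$ and $d'$ with their componentwise minimum gives
$$\alpha^p\beta^{-\gamma_p}\le\frac{\rho(d')}{\rho(d)}\le\alpha^{-\gamma_p}\beta^p .$$
Thus $\ln\rho$ is a Lipschitz function of $(\ln d_i)_i$ in the maximum norm, with constant at most $p+\gamma_p$ in every network.

## 4 Examples and Insights

For $p\ge8$, three nodes and one growing commodity suffice to violate the bound $(1+\epsilon)^{-p}$. The network in Table 1 is the triangle of Fisk (1979), with one side replaced by the nonlinear Pigou network (Roughgarden, 2003). Its parameters are $s,t\in(0,1)$, and all paths are available.

| Node pair | Edge latencies | Demand $d$ | Demand $d'$ |
|---|---|---|---|
| $1\to2$ | $\frac st\,(x/t)^p$ | $t-\delta$ | $t'$ |
| $2\to3$ | two edges: $(1-s)x^p$ and $1-s$ | $1-\delta$ | $1-\delta$ |
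| $1\to3$ | $1-s+s/t$ | $\delta$ | $\delta$ |

*Table 1: A network with four edges and three commodities.*

Here $\delta>0$ is small, and $t'>t$ is defined by
$$(1-s)(1-\delta)^p+\frac st\Big(\frac{t'}t\Big)^p=1-s+\frac st. \tag{10}$$
Only the first commodity grows, by the factor $1+\epsilon=t'/(t-\delta)$. Expanding (10) gives
$$\frac{t'}t=1+\frac{(1-s)t}{s}\,\delta+O(\delta^2),\qquad \epsilon=\frac{s+(1-s)t^2}{st}\,\delta+O(\delta^2).$$

Under $d$, send all traffic over the two nonconstant edges. Their loads are $t$ and $1$. All paths of each commodity then have equal latency, so this is an equilibrium, and $C_{\rm eq}(d)=1$.

Under $d'$, move the third commodity to its direct edge. By (10), this is again an equilibrium. Its cost is
$$\begin{aligned}
C_{\rm eq}(d')&=(1-s)(1-\delta)^{p+1}+s\Big(\frac{t'}{t}\Big)^{p+1}+\delta\Big(1-s+\frac st\Big)\\
&=1+\delta\Big[\frac{s+(1-s)t^2}{t}-p(1-s)(1-t)\Big]+O(\delta^2)\\
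&=1+\epsilon\big(s-pH(s,t)\big)+O(\epsilon^2),
\end{aligned} \tag{11}$$
where
$$H(s,t)=\frac{s(1-s)\,t(1-t)}{s+(1-s)t^2}.$$
At $t_s=\sqrt s/(1+\sqrt s)$, the denominator equals $2s/(1+\sqrt s)$, and
$$H(s,t_s)=\tfrac12(\sqrt s-s). \tag{12}$$
This matches the lower rate in Theorem 4.

Both demand vectors are within $O(\delta)$ of $d^0=(t,1,0)$. The optimal flow for $d^0$ puts $z_p$ units on the nonconstant edge from $2$ to $3$. Hence $C_{\rm opt}(d^0)=s+(1-s)/\rho_p$, and $\hat\mu_1=(p+1)s/t$. Applying Lemma 1 at $d^0$ to both $d$ and $d'$ gives
$$C_{\rm opt}(d')-C_{\rm opt}(d)=\hat\mu_1\,\epsilon\,(t-\delta)+O(\delta^2)=(p+1)s\,\epsilon+O(\epsilon^2).$$
With $t=t_s$, we conclude that
$$\frac{\rho(d')}{\rho(d)}=1-\Gamma_0(s)\,\epsilon+O(\epsilon^2).$$
For $p\ge8$ and $s$ as in Theorem 6, this ratio is below $(1+\epsilon)^{-p}$ for all sufficiently small $\epsilon>0$.

Two effects work together here. First, the growing commodity pushes the through traffic onto its direct edge, which relieves the larger commodity from $2$ to $3$. This is Fisk's effect, and it produces the last term of (8). Second, the commodity from $2$ to $3$ is routed inefficiently, so the growing commodity has a larger share of the optimal cost than of the equilibrium cost. This produces the factor $1/\rho_p$ in (8).

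Neither effect suffices alone. Without its last term, (8) is at most $p$, by (9). With $\rho_p$ replaced by $1$, it equals $\frac p2(s+\sqrt s)\le p$.

For low degrees, no network can violate the bound. For instance, the Sioux Falls network examined by Takalloo and Kwon (2020) has $p=4$ and 528 commodities. By Theorems 5 and 6, their bounds $1.1^{-4}\le\rho'/\rho\le1.1^4$ hold for every pattern of increases of at most 10% per commodity.

## 5 Discussion on the Tightness of the Bounds

We now show that the exponent $\gamma_p$ cannot be improved. We first narrow down the triples that need to be realized by a network.

**Lemma 2.** *The exponent $\gamma_p$ is the supremum of $\Gamma$ over the triples with*
$$0<s<1,\qquad z_p<u<1<v,\qquad s\psi(v)+(1-s)\psi(u)=0. \tag{13}$$

*Proof.* Call this supremum $\gamma^\circ$. Clearly $\gamma^\circ\le\gamma_p$.

On $[1,\infty)$, the function $\psi$ increases continuously from $0$ to $\infty$. So for $s\in(0,1)$ and $u\in(z_p,1)$ there is a unique $v$ satisfying (13), and $v\to1$ as $u\downarrow z_p$. By continuity, $\Gamma_0(s)\le\gamma^\circ$ for all $s\in[0,1]$.

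Now let $(s,u,v)$ be admissible. If $s=0$, then $\Gamma(s,u,v)=0=\Gamma_0(0)$. If $v\le1$, then (4) gives
$$s\phi(v)+(1-s)\phi(u)\ge v^p\big(s+(1-s)/\rho_p\big),$$
and so $\Gamma(s,u,v)\le\Gamma_0(s)$.

In the remaining case, $s\psi(v)>0$. Admissibility then forces $s<1$ and $z_p<u<1$. Decrease $u$ until the constraint is an equality, which happens before $u$ reaches $z_p$. This does not increase $\phi(u)$, so it does not decrease $\Gamma$. The resulting triple satisfies (13). ∎

**Theorem 7.** *Let $p\ge1$ and $\gamma<\gamma_p$. There is an acyclic network, with all paths available and with every latency a constant or a monomial of degree $p$, that has the following property. For every sufficiently small $\epsilon>0$, there are positive demands with $d'_i\in\{d_i,(1+\epsilon)d_i\}$ for all $i$ and*
$$\frac{\rho(d')}{\rho(d)}<(1+\epsilon)^{-\gamma}.$$

*Proof.* By Lemma 2, there is a triple satisfying (13) with $\Gamma(s,u,v)>\gamma$. By (12) and continuity, we can choose $t\in(0,1)$ near $t_s$ and positive integers $j,n$ such that
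$$M(s,u,v)-s+pH(s,t)>\gamma,\qquad j(1-u)=nt(v-1). \tag{14}$$
Put $L_A=(1-s)/j$ and $L_B=s/(nt)$. The equality in (13) reads $s(v-1)\dot\phi(v)=(1-s)(1-u)\dot\phi(u)$. Dividing by the equality in (14) gives $L_B\dot\phi(v)=L_A\dot\phi(u)$. Since $\dot\phi(v)>\dot\phi(u)>0$, the number $c=L_A-L_B$ is positive, and
$$(p+1)L_Au^p=c+(p+1)L_Bv^p. \tag{15}$$

*The network.* Take vertex-disjoint edges $A_1,\dots,A_j$ with latency $L_Ax^p$ and $B_1,\dots,B_n$ with latency $L_B(x/t)^p$. Use zero-latency edges to join them, in any order, into one directed path from a new start node to a new end node. We call this path the *line*. Add a *bypass* edge from the start node to the end node, with constant latency $1-s+s/t$. There are three kinds of commodities.

- The *through commodity* travels from the start node to the end node.
- Each edge $B_b$ has a *$B$-commodity*, which travels from its tail to its head.
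- Each edge $A_a$ has an *$A$-commodity* with a new origin and a new destination. The origin has a zero-latency edge to the tail of $A_a$, and an edge of constant latency $c$ to the tail of every $B_b$. The heads of $A_a$ and of every $B_b$ have zero-latency edges to the destination.

The through commodity can use only the line or the bypass. Each $B$-commodity has a single path. An $A$-commodity has $n+1$ *direct* paths, each containing exactly one nonconstant edge. Any other path of that commodity contains all edges of some direct path except the final zero-latency edge. It is therefore no shorter, either in latency or in marginal latency.

*The optimal flow.* Let $d^0$ give demand $1$ to each $A$-commodity, $t$ to each $B$-commodity, and $0$ to the through commodity. Let each $A$-commodity send $u$ units on the direct path through its own edge $A_a$, and $(1-u)/n$ units on the direct path through each $B_b$.

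By (14), each $B_b$ then carries $tv$ units. By (15), all direct paths have the same marginal latency, so this flow is optimal. Since $j(1-u)c=(1-s)(1-u)-s(v-1)$, its cost is
$$C_{\rm opt}(d^0)=(1-s)u^{p+1}+sv^{p+1}+j(1-u)c=s\phi(v)+(1-s)\phi(u).$$
Each $B$-commodity has marginal latency $(p+1)L_Bv^p$.

*The two instances.* Let $d$ give demand $1-\delta$ to each $A$-commodity, $t-\delta$ to each $B$-commodity, and $\delta$ to the through commodity. Obtain $d'$ by raising the demand of each $B$-commodity to the value $t'$ in (10). As before, $1+\epsilon=t'/(t-\delta)$, and every small $\epsilon>0$ arises from a small $\delta>0$. Lemma 1 at $d^0$ gives
$$C_{\rm opt}(d')-C_{\rm opt}(d)=n(p+1)L_Bv^p\,\epsilon\,(t-\delta)+O(\delta^2)=(p+1)sv^p\epsilon+O(\epsilon^2).$$
Therefore $C_{\rm opt}(d')/C_{\rm opt}(d)=1+M(s,u,v)\,\epsilon+O(\epsilon^2)$.

Under $d$, route each $A$-commodity directly through its own edge, and route the through commodity along the line. Every direct path has latency $L_A=c+L_B$. The line has latency $jL_A+nL_B$, which equals that of the bypass. This is an equilibrium, and its cost is $1$.

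Under $d'$, move the through commodity to the bypass. The edges $A_a$ have become faster and the edges $B_b$ slower, so no $A$-commodity can improve. By (10), the line and the bypass still have equal latency. This is an equilibrium, and its cost is given by (11). Hence
$$\frac{\rho(d')}{\rho(d)}=1-\big(M(s,u,v)-s+pH(s,t)\big)\epsilon+O(\epsilon^2).$$
By (14), this is less than $(1+\epsilon)^{-\gamma}$ for all sufficiently small $\epsilon>0$. ∎

Theorems 5 and 7 show that $\gamma_p$ is the least exponent for which the lower bound holds for all networks and all $\epsilon$. By Theorem 6, the statement of Theorem 2 therefore extends to uneven growth exactly when $p\le7$. This sharpness concerns small $\epsilon$. For large $\epsilon$, the bound $\rho'/\rho\ge1/\rho_p$ from Theorem 1 is stronger, as Takalloo and Kwon (2020) observed for uniform growth.

We have not determined the best exponent in the upper bound, but it is asymptotic to $p$. Consider two parallel edges with latencies $x^p$ and $1$. At demand $d\in[z_p,1]$, the PoA is $d^{p+1}/(d-1+1/\rho_p)$. The left derivative of $\ln\rho$ with respect to $\ln d$ at $d=1$ is $p+1-\rho_p$. So the best exponent lies between $p+1-\rho_p$ and $p$, and $\rho_p\sim p/\ln p$. Consequently, the ratio of the fastest possible rate of fall of $\ln\rho$ to its fastest possible rate of rise tends to $9/8$ as $p\to\infty$.
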